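\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}[1]{\mbox{\normalfont\textsl{#1}}}
\newcommand{\K}[1]{\mbox{\normalfont\textbf{#1}}}
\newcommand{\G}[1]{\mbox{\normalfont\texttt{#1}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\nul}{\K{null}}
\newcommand{\del}{\K{del}}
\newcommand{\done}{\K{done}}
\newcommand{\idx}{\V{index}}
\newcommand{\cur}{\G{currInd}}
\newcommand{\nxt}{\G{next}}
\newcommand{\prot}{\G{prot}}
\newcommand{\busy}{\G{busy}}
\newcommand{\ADR}{\V{ADR}}
\newcommand{\val}{\V{val}}
\newcommand{\old}{\V{old}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bf A Short Correctness Proof for Lock-free\\
Dynamic Hash Tables with Open Addressing}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
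We give a short proof of correctness of the resizable concurrent hash
table of Gao, Groote and Hesselink. The algorithm is unchanged, and so
is its model of $P$ processes with interleaved atomic steps. We show
that the operations are linearizable, that deallocated memory is never
accessed, and that at most $2P$ tables are allocated at any time. If,
as in the original progress argument, a place for a new table is
sought by round robin, the algorithm is moreover lock-free, with an
explicit bound on the number of steps.

The original safety proof consists of around 200 interdependent
invariants, checked with the theorem prover PVS, and the original
progress argument is informal. The present proof covers both in seven
lemmas and can be checked by hand.
\end{abstract}

\medbreak\noindent
{\it CR Subject Classification (1991):} {\sf D.1 Programming techniques}\\
{\it Keywords \& Phrases:} {\sf Hash tables, Lock-free, Wait-free,
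Linearizability, Memory reclamation}

\section{Introduction}

We are concerned with the reasons why a lock-free algorithm works.
Gao, Groote and Hesselink \cite{GGH} designed a concurrent hash table
that grows, shrinks and reclaims its own memory without locks. They
judged a manual verification infeasible, and estimate that their
mechanical one took two person-years. We show that a few pages suffice.

\subsubsection*{Linearizable and lock-free objects}

An object is \emph{linearizable} \cite{HW90} if each call appears to
take effect at one instant between its invocation and its return. It
is \emph{lock-free} if, whenever the processes keep taking steps in
pending calls, some call returns. A procedure is \emph{wait-free} if
its caller finishes it in finitely many steps of its own, whatever the
others do. Processes may be delayed arbitrarily or stop for ever.

\subsubsection*{Concurrent hash tables and their proofs}

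In the algorithm of \cite{GGH}, the processes work on a current table.
When too many of its cells have been used, they agree on a successor,
copy the values into it, and make it current. A delayed process may
wake up many tables later, about to write to an obsolete table or to
increment a counter that now guards another one. The proof must show
that this does no harm.

Other lock-free hash tables include those of Shalev and Shavit
\cite{SS06} and of Purcell and Harris \cite{PH05}. Attiya, Oshman and
Schiller \cite{AOS26} prove a recent design with open addressing by
hand, but do not treat resizing. Gao and Hesselink \cite{GH07} study a
general lock-free pattern based on compare-and-swap. These are
different algorithms. For the one considered here, the proof in
\cite{GGH} is the only earlier proof that we know.

\subsubsection*{Results, comparison, and credits}

Theorem~\ref{thm:safety} contains all the main safety properties of
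\cite{GGH}, with the same linearization points.
Theorem~\ref{thm:progress} contains the progress properties argued in
Section~5 of that paper, under the same round-robin assumption, and
adds step bounds. The introduction of \cite{GGH} also calls \V{find}
wait-free. Its progress section does not prove this, and it is false
when migrations may go on for ever; see Section~\ref{sec:failure}.

Three choices make the proof short. First, all uses of the reference
counters are instances of one pattern, which we call a visit. This
settles memory management before the stored values are examined.
Second, the property of open addressing is proved once, for all tables
and all five search loops. The successor table is compared with the
abstract mapping only at the instant at which it becomes current.
Third, safety is proved without knowing that a table has an empty
cell. In \cite{GGH}, the invariants on occupancy and on contents
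depend on each other. Here the counting comes last and serves only for
progress.

Several ingredients come from \cite{GGH}, and all are proved afresh.
Our counting invariant corresponds to its \V{pr1} and \V{bu1}, our
shadows to its auxiliary array \G{Y}, and our home cells to its
predicate \V{LeastFind}. Statements \V{Mi1} and \V{Mi3} below
correspond to its \V{Cu1} and \V{mE10}. The occupancy bound and the
pigeonhole argument for \V{newTable} are also found there.

The general methods are known as well. Reclamation is separated from
the data structure in \cite{GRY13,MW19}. Protecting a reference and
then validating it is familiar from hazard pointers \cite{Mic04}, and
reading a counter as a number of outstanding permissions from
\cite{BCOP05}. Giving each address one responsible place is the keyset
idea of Shasha and Goodman \cite{SG88}. Click \cite{Cli07} reasons
about a resizable table by means of a small state machine for each cell.

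\subsubsection*{Overview of the paper}

Sections~\ref{sec:interface} and~\ref{sec:algorithm} restate the
specification and the algorithm of \cite{GGH}. Safety is proved in
Section~\ref{sec:safety} and progress in Section~\ref{sec:progress}.
Section~\ref{sec:conclusions} concludes.

\section{The interface}\label{sec:interface}

There are sets \V{Address} and \V{Value}, with special elements $0$
and \nul, and a function $\ADR:\V{Value}\to\V{Address}$ such that
\[ \V{Ax1:}\qquad \ADR(v)=0 \iff v=\nul. \]
Values other than \nul\ are called \emph{proper}. The object is a
mapping \G{X} from addresses to values, initially \nul\ everywhere.
Its four \emph{operations} are specified by the following atomic
commands, where $a\ne0$, $v$ is proper, and $a=\ADR(v)$ in the last two.
\begin{center}
\begin{tabular}{ll}
$\V{find}(a)$: & return $\G{X}(a)$.\\
$\V{delete}(a)$: & $s:=(\G{X}(a)\ne\nul)$; $\G{X}(a):=\nul$; return $s$.\\
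$\V{insert}(v)$: & $s:=(\G{X}(a)=\nul)$; if $s$ then $\G{X}(a):=v$; return $s$.\\
$\V{assign}(v)$: & $\G{X}(a):=v$.
\end{tabular}
\end{center}
Each of $P\ge1$ processes repeatedly calls \V{getAccess}, then any
sequence of operations, and then $\V{releaseAccess}(\idx)$. Here \idx\
is a private variable set by \V{getAccess}.

\section{The algorithm}\label{sec:algorithm}

\subsection{Hashing and tagging}

In a table of size $l$, the cell with number $\V{key}(a,l,n)$ is called
\emph{probe $n$} of address $a$, for $n=0,1,\dots$. It is assumed that
\[
\begin{array}{ll}
\V{Ax2:}\quad & 0\le\V{key}(a,l,n)<l,\\
\V{Ax3:} & 0\le m<n<l \;\Rightarrow\; \V{key}(a,l,m)\ne\V{key}(a,l,n).
\end{array}
\]
A cell contains a value, the separate symbol \del, or a \emph{tagged}
value $\old(v)$. The predicate \V{oldp} recognizes tagged values, and
\done\ stands for $\old(\nul)$. We put $\val(v)=\val(\old(v))=v$ and
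$\val(\del)=\nul$, and extend \ADR\ by $\ADR(r)=\ADR(\val(r))$.

\subsection{Data structure}

A table consists of natural-number constants \G{size} and \G{bound},
counters \G{occ} and \G{dels}, and an array \G{table} of \G{size}
cells. It is \emph{blank} if both counters are $0$ and all cells are
\nul. The call $\V{allocate}(\V{size},\V{bound})$ returns a fresh
nonzero pointer to a blank table, and \V{deAlloc} frees a table.

The numbers $1,\dots,2P$ are called \emph{slots}. Slot $i$ has four
shared variables: a pointer $\G{H}[i]$, counters $\prot[i]$ and
$\busy[i]$, and $\nxt[i]$, which is a slot or $0$. The shared variable
\cur\ is a slot. Initially $\cur=\prot[1]=\busy[1]=1$, and $\G{H}[1]$
points to the only allocated table, which is blank and has
$\G{size}>\G{bound}+2P$. All other slot variables are $0$.

\subsection{Primary procedures}

We keep the labels of \cite{GGH} and omit its auxiliary variables. An
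atomic step takes one process from a label to the next label reached.
Variables not introduced above are private, and except for \idx\ they
are local to their procedure. The instruction \verb|CAS(x,e,f)| tests
whether $x=e$, sets $x:=f$ if so, and returns the outcome of the test.
In \V{insert} and \V{assign}, $a$ stands for $\ADR(v)$.

{\small
\begin{verbatim}
     proc find(a) =
5:     h := H[index]; n := 0;
6:     l := h.size;
       repeat
7:       r := h.table[key(a,l,n)];
8:       if r = done then refresh();
10:        h := H[index]; n := 0;
11:        l := h.size
         else n++ end
13:    until r = null or a = ADR(r);
14:    return val(r).

     proc delete(a) =
15:    h := H[index]; suc := false;
16:    l := h.size; n := 0;
       repeat
17:      k := key(a,l,n); r := h.table[k];
18a:     if oldp(r) then refresh();
20:        h := H[index];
21:        l := h.size; n := 0
         elsif a = ADR(r) then
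18b:       suc := CAS(h.table[k], r, del)
         else n++ end
       until suc or r = null;
25:    if suc then h.dels++ end;
26:    return suc.

     proc insert(v) =
27:    h := H[index];
28:    if h.occ > h.bound then newTable();
30:      h := H[index] end;
31:    n := 0; l := h.size; suc := false;
       repeat
32:      k := key(a,l,n);
33:      r := h.table[k];
35a:     if oldp(r) then refresh();
36:        h := H[index];
37:        n := 0; l := h.size
         elsif r = null then
35b:       suc := CAS(h.table[k], null, v)
         else n++ end
       until suc or a = ADR(r);
41:    if suc then h.occ++ end;
42:    return suc.

     proc assign(v) =
43:    h := H[index];
44:    if h.occ > h.bound then newTable();
46:      h := H[index] end;
47:    n := 0; l := h.size; suc := false;
       repeat
48:      k := key(a,l,n);
49:      r := h.table[k];
50a:     if oldp(r) then refresh();
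51:        h := H[index];
52:        n := 0; l := h.size
         elsif r = null or a = ADR(r) then
50b:       suc := CAS(h.table[k], r, v)
         else n++ end
       until suc;
57:    if r = null then h.occ++ end.
\end{verbatim}}

\subsection{Memory management and concurrent migration}

{\small
\begin{verbatim}
     proc getAccess() =
       loop
59:      index := currInd;
60:      prot[index]++;
61:      if index = currInd then
62:        busy[index]++;
63:        if index = currInd then return
           else releaseAccess(index) end
65:      else prot[index]-- end
       end.

     proc releaseAccess(i) =
67:    h := H[i];
68:    busy[i]--;
69:    if h != 0 and busy[i] = 0 then
70:      if CAS(H[i], h, 0) then
71:        deAlloc(h) end end;
72:    prot[i]--.

     proc newTable() =
77:    while next[index] = 0 do
78:      choose a slot i; if CAS(prot[i], 0, 1) then
81:        busy[i] := 1;
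82:        choose bound > H[index].bound - H[index].dels + 2P;
           choose size > bound + 2P;
           H[i] := allocate(size, bound);
83:        next[i] := 0;
84:        if not CAS(next[index], 0, i) then releaseAccess(i) end
       end end;
       refresh().

     proc refresh() =
90:    if index != currInd then releaseAccess(index); getAccess()
       else migrate() end.

     proc migrate() =
94:    i := next[index];
95:    prot[i]++;
97:    if index != currInd then
98:      prot[i]--
       else
99:      busy[i]++;
100:     h := H[i];
101:     if index = currInd then
102:       moveContents(H[index], h);
103:       if CAS(currInd, index, i) then
104:         busy[index]--;
105:         prot[index]--
         end end;
         releaseAccess(i)
       end.

     proc moveContents(from, to) =
       toBeMoved := {0, ..., from.size - 1};
110:   while currInd = index and toBeMoved != {} do
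111:     choose i in toBeMoved; v := from.table[i];
         if v = done then remove i from toBeMoved
114:     elsif CAS(from.table[i], v, old(val(v))) then
116:       if val(v) != null then moveElement(val(v), to) end;
117:       from.table[i] := done;
118:       remove i from toBeMoved
       end end.

     proc moveElement(v, to) =
120:   n := 0; b := false; a := ADR(v); m := to.size;
       repeat
121:     k := key(a,m,n); w := to.table[k];
         if w = null then
123:       b := CAS(to.table[k], null, v)
         else n++ end
125:   until b or a = ADR(w) or currInd != index;
126:   if b then to.occ++ end.
\end{verbatim}}

\section{Correctness (Safety)}\label{sec:safety}

\subsection{Main properties}

The following steps of an operation on address $a$ are called
\emph{deciding}:
\begin{center}
\begin{tabular}{ll}
\V{find}: & line 7, if it reads $r$ with $r=\nul$ or $\ADR(r)=a$;\\
\V{delete}: & line 17, if it reads \nul, and a successful 18b;\\
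\V{insert}: & line 33, if it reads $r$ with $\ADR(r)=a$, and a successful 35b;\\
\V{assign}: & a successful 50b.
\end{tabular}
\end{center}

\begin{theorem}\label{thm:safety}
Every execution has the following properties.
\begin{itemize}
\item[(a)] A call of an operation has at most one deciding step, and a
completed call has exactly one. If each call executes its specifying
command on \G{X} at its deciding step, then every completed call
returns the result of that command. In particular, the object is
linearizable.
\item[(b)] Only allocated tables are accessed or deallocated, and all
array indices are in range.
\item[(c)] At most $2P$ tables are allocated at any time.
\end{itemize}
\end{theorem}

Part (a) comprises the properties \V{Co1}--\V{Co3} and
\V{Cn1}--\V{Cn4} of \cite{GGH}, and part (c) is its \V{No1}.

Call a step \emph{faulty} if it accesses or deallocates a table that is
not allocated, or reads $0$ at line 94. We first consider executions
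without faulty steps. In Section~\ref{sec:tables} we show that no such
execution can be extended by a faulty step, so that this is no
restriction.

\subsection{Slots and visits}

A \emph{visit} to slot $i$ lasts from an increase of $\prot[i]$ to the
matching decrease. It is \emph{holding} from its increase of $\busy[i]$
to the matching decrease. There are three kinds of visits.
\begin{center}
\begin{tabular}{l|cccccc}
 & begins & first & starts & second & stops & ends\\
 & & test & holding & test & holding & \\ \hline
user & 60 & 61 & 62 & 63 & 68 & 72\\
helper & 95 & 97 & 99 & 101 & 68 & 72\\
owner & successful 78 & & 81 & & 68 or 104 & 72 or 105
\end{tabular}
\end{center}
A test \emph{succeeds} if it finds $\idx=\cur$. A visit that fails its
first test ends at 65 or 98 without ever holding. If the first test
succeeds, the visit is \emph{admitted} from then on. If the second one
succeeds too, the visit is \emph{active} until it stops holding. By the
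program text, a process has an active user visit to \idx\ from the
return of \V{getAccess} until it calls $\V{releaseAccess}(\idx)$.

An owner that fails at 84 finishes its visit in \V{releaseAccess}. If
it succeeds, its visit is \emph{parked}: the visit continues and is
holding, but belongs to no process. A process that succeeds at 103
takes over the parked visit to \idx, which thereby ceases to be parked,
and finishes it at 104 and 105. Initially there is one parked visit, to
slot~1.

A slot is \emph{private} if an owner of it is at one of the lines
81--84, and \emph{public} if it has a parked visit.

\begin{lemma}\label{lem:slots}
The following are invariants, where $c=\cur$ and $d=\nxt[c]$.
\begin{itemize}
\item[\V{Sl1:}] $\prot[i]$ is the number of visits to $i$, and
$\busy[i]$ is the number of those that are holding.
\item[\V{Sl2:}] There is one parked visit to $c$. If $d\ne0$, then
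$d\ne c$, $\nxt[d]=0$, and there is one parked visit to $d$. There are
no other parked visits.
\item[\V{Sl3:}] If an owner of $i$ is at 81--84, every other visit to
$i$ is a user or helper visit that is not admitted.
\item[\V{Sl4:}] If $i\ne c$ has an admitted user visit, then $i$ is not
public and $\nxt[i]\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
They hold initially. Suppose that they have held so far. The variable
$\nxt[i]$ is written only at 83 by an owner of $i$, and at 84, when it
is $0$, by a process with an admitted user visit to $i$. By \V{Sl3},
therefore, $\nxt[i]$ stays $0$ between an owner's steps 83 and 84, and
a nonzero $\nxt[i]$ does not change during an admitted user visit to
$i$. In particular,
\[
 i=\nxt[\idx]\ne0 \quad\mbox{in \V{migrate}, after line 94.} \tag{$*$}
\]
Consider the next step.

\emph{Success at 78.} By \V{Sl1} there was no visit to $i$. This gives
\V{Sl3} for the new owner, and the write increments $\prot[i]$.

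\emph{Line 81.} By \V{Sl3} no visit to $i$ was holding, so the
assignment increments $\busy[i]$.

\emph{Line 83.} By \V{Sl3} slot $i$ has no parked or admitted visit, so
\V{Sl2} and \V{Sl4} are unaffected.

\emph{Success at 84.} Since $\nxt[\idx]$ was $0$, \V{Sl4} gives
$\idx=c$. Slot $i$ had no parked or admitted visit by \V{Sl3}, and
$\nxt[i]=0$. So \V{Sl2} and \V{Sl4} hold with $d=i$.

\emph{Success at 61 or 97.} The visited slot is $c$ in the first case,
and $d$ by $(*)$ in the second. It is public, and hence not private by
\V{Sl3}. So the admission preserves \V{Sl3} and \V{Sl4}.

\emph{Success at 103.} Here $\idx=c$, and $i=d\ne0$ by $(*)$. The parked
visit to $c$ exists and is taken over. Since $\nxt[d]=0$, \V{Sl2} holds
afterwards. The old slot $c$ is no longer public and has $\nxt[c]\ne0$,
as \V{Sl4} requires.

The remaining steps at most begin an unadmitted visit, end a visit,
take an owner out of 81--84, or change a counter as the table of visits
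prescribes. These preserve all four statements.
\end{proof}

A \emph{life} of slot $i$ runs from a successful step 78 on $i$ until
the next one, if any. Its \emph{table} is the one that its owner
allocates at 82. Slot 1 also has an initial life, which starts public,
with the initial table. By \V{Sl1}, no visit survives the end of a
life. Within a life, the slot is first private, then possibly public
for one interval, and after that neither. By \V{Sl2} and $(*)$, a test
of a visit can succeed only while the visited slot is public.

\begin{lemma}\label{lem:life}
Consider a life of slot $i$, with table $T$.
\begin{itemize}
\item[(a)] While $i$ is public or has an active visit, $T$ is allocated
and $\G{H}[i]$ points to it.
\item[(b)] At most one visit of this life executes 71, and it
deallocates $T$. If the life ends, this has happened.
\end{itemize}
\end{lemma}

\begin{proof}
By \V{Sl3}, all calls of $\V{releaseAccess}(i)$ in this life come after
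the private stage. From then on, $\G{H}[i]$ can only change from $T$ to
$0$, at line 70. So at most one step 70 succeeds, and it has $h=T$.
This proves the first sentence of (b). It also shows that no visit of
another life deallocates $T$.

A process that succeeds at 70 has read $\busy[i]=0$ at 69. At that
moment no visit was holding, so $i$ was not public and had no active
visit. The slot cannot become public later in this life, so no visit
becomes active later either. This proves (a).

Suppose that the life ends. Then all its visits have ended, and
$\busy[i]$ stays $0$ after its last decrement in this life. That
decrement is not at 104, where the process's own user visit to the slot
is still holding. So it is at 68. The process in question has either
read $\G{H}[i]=0$ at 67, or goes on through 69 to 70 with $h=T$. In
both cases some step 70 succeeds in this life, and the visit that takes
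it executes 71 before it ends.
\end{proof}

\subsection{The sequence of tables}\label{sec:tables}

A successful step 84 \emph{publishes} the owner's table. Let $T_0$ be
the initial table, regarded as published, and let $T_1,T_2,\dots$ be the
other published tables in order. A successful step 103 is a
\emph{switch}. By Lemmas~\ref{lem:slots} and~\ref{lem:life},
publications and switches alternate, and after $g$ switches
$\G{H}[\cur]=T_g$. We then call $T_g$ \emph{current}, the earlier
tables \emph{retired}, and $T_{g+1}$, if published, the
\emph{successor}.

From a successful step 63 until it calls $\V{releaseAccess}(\idx)$, a
process \emph{uses} the table that was current at that step. A table in
use is thus current or retired, and a process never goes back to an
earlier table.

\begin{lemma}\label{lem:tables}
Let a process use $T_f$.
\begin{itemize}
\item[\V{Tb1:}] $\G{H}[\idx]=T_f$, and this table is allocated. We have
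$\idx=\cur$ iff $T_f$ is current, and $\nxt[\idx]\ne0$ iff $T_{f+1}$
has been published.
\item[\V{Tb2:}] During \V{moveContents}, $\V{from}=T_f$ and
$\V{to}=T_{f+1}$, and both are allocated.
\item[\V{Tb3:}] If the process calls \V{refresh}, then $T_{f+1}$ has
been published. When that call returns, $T_f$ is retired. If $T_f$ was
retired before the call, the process uses a later table on return.
\end{itemize}
\end{lemma}

\begin{proof}
The active user visit keeps slot \idx\ in the life whose table is
$T_f$. So \V{Tb1} follows from Lemma~\ref{lem:life}(a), \V{Sl2} and
\V{Sl4}.

For \V{Tb2}, the tests 97 and 101 have succeeded, so that
$i=\nxt[\cur]$ at both, within one life of $i$. Hence $i$ was public at
100, where its table $T_{f+1}$ was read. The helper visit is active
throughout \V{moveContents}, so Lemma~\ref{lem:life}(a) applies.

The process calls \V{refresh} only after reading $\nxt[\idx]\ne0$ at 77,
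or a tagged entry in $T_f$. Tags are written only at 114 and 117, in
the table \V{from}. By \V{Tb1} or \V{Tb2}, respectively, $T_{f+1}$ has
been published. Before the call returns, the process either finds
$\idx\ne\cur$ at 90, 97, 101 or 103, or performs the switch itself. If
$T_f$ was already retired, line 90 leads to \V{getAccess}. This proves
\V{Tb3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safety}(b) and (c)]
Tables are accessed only through $\G{H}[\idx]$, \V{from}, \V{to}, and
the variable $h$ of an operation, which is read from $\G{H}[\idx]$ at
the start and again after every \V{refresh} or \V{newTable}. These
tables are allocated by \V{Tb1} and \V{Tb2}. Line 71 is safe by
Lemma~\ref{lem:life}(b). Line 94 reads a nonzero value by \V{Tb3} and
\V{Tb1}. So there is no first faulty step. Cell numbers are in range by
\V{Ax2} and the initialization of \V{toBeMoved}. Finally, by
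Lemma~\ref{lem:life}(b), each allocated table belongs to a life that
has not ended, and each of the $2P$ slots has at most one such life.
\end{proof}

\subsection{Cells and searches}

From now on, all tables considered are published ones. The writes to a
cell are as follows, where $v$ and $v'$ are proper and
$\ADR(v)=\ADR(v')$.
\begin{center}
\begin{tabular}{ll}
35b, 50b, 123: & $\nul\to v$ \quad(a \emph{fill})\\
50b: & $v\to v'$\\
18b: & $v\to\del$\\
114: & $v$ or $\old(v)\to\old(v)$, \quad \nul\ or $\del\to\done$\\
117: & $\old(v)$ or $\done\to\done$
\end{tabular}
\end{center}
The first four rows are read off from the compare-and-swap
instructions. So no step removes a tag. This gives the last row, since
117 follows a successful 114 on the same cell. Note that \done\ is final.

The \emph{shadow} of a cell is its latest untagged content. It is
frozen once the cell is tagged, and it never returns to \nul. A cell
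that is not \done\ contains either its shadow, or $\old(v)$ where the
proper value $v$ is its shadow. The argument of \V{moveElement} is the
frozen shadow of the cell on which its caller succeeded at 114.

A cell \emph{blocks} an address $a\ne0$ if its shadow is \del\ or a
proper value with another address. By the list of writes, \emph{a cell
that blocks $a$ does so for ever}. The \emph{home} of $a$ in a table is
the first probe of $a$ that does not block $a$, if there is one.

A \emph{search} is a run of one of the five \K{repeat} loops, from
$n=0$ until the loop exits or $n$ is reset. It concerns one address and
one table.

\begin{lemma}\label{lem:cells}
In every table, and for every $a\ne0$:
\begin{itemize}
\item[\V{Ce1:}] When a search for $a$ accesses probe $n$, the probes
$0,\dots,n-1$ block $a$. In \V{moveElement}, each of them already did so
while the table was the successor.
\item[\V{Ce2:}] A shadow with address $a$ lies at the home of $a$.
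\end{itemize}
\end{lemma}

\begin{proof}
An operation goes on to the next probe only after reading an entry that
is neither \nul\ nor \done\ and does not have address $a$. A cell with
such an entry blocks $a$. Procedure \V{moveElement} does not test for
\done, but it goes on only if it finds $\cur=\idx$ at 125. In that case
\V{to} was still the successor at the preceding read, by \V{Tb1} and
\V{Tb2}. The successor has no tagged cells, as it has never been a
table \V{from}. This proves \V{Ce1}.

A value with address $a$ is written only by a search for $a$, in a cell
that does not block $a$. By \V{Ce1} this cell is the home of $a$. Since
blocking is permanent, it remains the home as long as its shadow has
address $a$.
\end{proof}

A table $T$ therefore has at most one shadow with address $a\ne0$. Let
$X_T(a)$ be this shadow, or \nul\ if there is none, and put
$X_T(0)=\nul$. By \V{Ce2}, if $a$ has a home, the shadow there is
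$X_T(a)$.

\subsection{Migration}

\begin{lemma}\label{lem:migration}
Consider the switch from a table $T$ to its successor $T'$.
\begin{itemize}
\item[\V{Mi1:}] From the switch on, all cells of $T$ are \done.
\item[\V{Mi2:}] At the switch, $X_{T'}=X_T$.
\item[\V{Mi3:}] After the switch, no step 123 succeeds on $T'$.
\end{itemize}
\end{lemma}

\begin{proof}
The switching process left the loop at 110 while $T$ was current, and
thus with \V{toBeMoved} empty. It removed each cell number only after
reading or writing \done\ there. This proves \V{Mi1}.

Before the switch, $T'$ is not in use, so its cells are written only at
123. These steps fill it with frozen shadows of $T$. Hence every proper
value in $T'$ is a shadow of $T$ at the switch. Conversely, let $v$ be a
proper shadow of $T$ at the switch. Its cell is \done. Line 114 turns
only \nul\ and \del\ into \done, so some process has executed 117 on this
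cell, after returning from $\V{moveElement}(v,T')$. As $T$ was still
current, that call left its loop because it wrote or read a value with
address $\ADR(v)$ in $T'$. This value is still there and is a shadow of
$T$, so it is $v$ by \V{Ce2}. This proves \V{Mi2}.

Suppose that $\V{moveElement}(v,T')$ executes 123 after the switch, at
probe $n$ of $a=\ADR(v)$. The value $v$ is a frozen shadow of $T$, so by
\V{Mi2} and \V{Ce2} the home of $a$ in $T'$ contained $v$ at the
switch. By \V{Ce1}, the probes before $n$ blocked $a$ at the switch. So
at that time probe $n$ either blocked $a$ too, or was the home of $a$.
In both cases it was not \nul. It has not become \nul\ since, and the
step fails.
\end{proof}

\subsection{Functional correctness and atomicity}

\begin{proof}[Proof of Theorem~\ref{thm:safety}(a)]
An iteration of the loop of an operation contains at most one deciding
step, and it contains one exactly when it makes the exit condition
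true. This proves the first assertion.

We show by induction that $\G{X}=X_T$, where $T$ is the current table.
This holds initially and is preserved at a switch by \V{Mi2}. By
\V{Mi3}, the shadows of the current table change only at deciding
steps. A deciding step for $a$ finds in its cell an entry $r$ that is
\nul\ or has address $a$. Since $r\ne\done$, the table in use is not
retired, by \V{Mi1}, and hence is $T$. The cell does not block $a$, so it
is the home of $a$ by \V{Ce1}. Just before the step, therefore,
\[ \G{X}(a)=X_T(a)=\val(r). \]
It follows that \V{find} returns $\G{X}(a)$, that \V{delete} succeeds iff
$\G{X}(a)\ne\nul$, and that \V{insert} succeeds iff $\G{X}(a)=\nul$. A
deciding read changes neither mapping. A success at 18b removes the only
shadow with address $a$, and a success at 35b or 50b makes $v$ that
shadow. No other address is affected. In each case $X_T$ changes as the
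specification changes \G{X}.
\end{proof}

\section{Correctness (Progress)}\label{sec:progress}

By \emph{round robin} we mean that any $2P$ consecutive executions of
line 78 in a call of \V{newTable} try all slots. Some such assumption is
necessary, since a process that always chose the current slot would
loop for ever. The choices at 82 and 111 remain arbitrary. All bounds
count the steps of the calling process, and the implied constants are
absolute.

\begin{theorem}\label{thm:progress}
\mbox{}
\begin{itemize}
\item[(a)] Procedures \V{releaseAccess} and \V{migrate} are wait-free.
They take $\Oh(1)$ and $\Oh(M^2)$ steps, where $M$ bounds the sizes of
the two tables involved.
\item[(b)] With round robin, the loop of \V{newTable} is wait-free and
takes $\Oh(P^2)$ steps.
\item[(c)] With round robin, the algorithm is lock-free. More
precisely, in an interval in which no call of \V{insert} or \V{assign}
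returns, any call takes $\Oh(PM^2)$ steps, where $M$ bounds the sizes of
the tables published before or during the interval.
\end{itemize}
\end{theorem}

Note that $M>2P$, and that no statement of the algorithm blocks.

\subsection{There is always room}

Call a table \emph{overloaded} if $\G{occ}>\G{bound}$. This condition is
permanent. If $T_{f+1}$ has been published, then $T_f$ is overloaded,
since the publisher found it so at 28 or 44.

\begin{lemma}\label{lem:once}
Once $T$ is overloaded, each process succeeds at most once more at 35b
or 50b on $T$.
\end{lemma}

\begin{proof}
Such a success is the only deciding step of its call. A later call of
\V{insert} or \V{assign} by the same process starts on $T$ or on a later
table. If it starts on $T$, it calls \V{newTable} at 28 or 44, and hence
\V{refresh}. After that, $T$ is retired by \V{Tb3}, and all its cells
are \done\ by \V{Mi1}.
\end{proof}

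\begin{lemma}\label{lem:room}
The number $N(T)$ of cells of $T$ with a shadow other than \nul\
satisfies $N(T)\le T.\G{bound}+2P<T.\G{size}$. Every search in $T$
accesses only probes $n<T.\G{size}$.
\end{lemma}

\begin{proof}
The strict inequality holds by line 82 and the initial condition. For
the other one we use induction along the sequence of tables.

We first show that at most $T.\G{bound}$ fills of $T$ take place at 123.
There are none for $T_0$. Otherwise, let $S$ be the table before $T$.
By \V{Mi3}, these fills occur while $T$ is the successor, when nothing is
removed from it. By \V{Ce2}, they write distinct proper shadows of $S$.
Let $\delta$ be the value of $S.\G{dels}$ read when $T$ was allocated.
Each increment at 25 follows its own success at 18b, so at least
$\delta$ shadows of $S$ are \del. The number of these fills is thus at most
\[ N(S)-\delta\;\le\;S.\G{bound}+2P-\delta\;<\;T.\G{bound}. \]

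Now $N(T)$ is the total number of fills of $T$. In each process, fills
of $T$ alternate with the increments of $T.\G{occ}$ that record them, at
41, 57 or 126. So
\[ T.\G{occ}\;\le\;N(T)\;\le\;T.\G{occ}+P. \]
Hence $N(T)\le T.\G{bound}+P$ up to and including the increment that
overloads $T$. By the previous paragraph, this increment cannot occur
while $T$ is the successor. After it there are no fills at 123, by
\V{Mi3}, and at most $P$ other fills, by Lemma~\ref{lem:once}. This
proves the bound.

Some cell therefore has shadow \nul\ and blocks no address. By \V{Ax2}
and \V{Ax3} it is among the first $T.\G{size}$ probes of each address.
The last assertion follows from \V{Ce1}.
\end{proof}

\subsection{Progress of migrate}

A compare-and-swap on a cell fails only if the cell has changed since
the process read it in the same iteration. Apart from writes at 35b and
50b, a cell changes at most four times, namely once each at 123, 18b,
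114 and 117. Hence, for a table of size at most $M$:
\begin{quote}
$(**)$ In an interval with at most $P$ successes at 35b and 50b on the
table, a process fails at most $4M+P+1=\Oh(M)$ compare-and-swaps on its
cells.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:progress}(a)]
Procedure \V{releaseAccess} has no loop. In \V{moveElement}, a failure
at 123 shows that the cell is no longer \nul, so the next iteration, if
any, increments $n$. By Lemma~\ref{lem:room}, the procedure takes
$\Oh(M)$ steps. An iteration of \V{moveContents} either removes an
element from \V{toBeMoved} or fails at 114. The table \V{from} is
overloaded, since \V{to} has been published. So Lemma~\ref{lem:once}
and $(**)$ bound the number of failures by $\Oh(M)$. There are thus
$\Oh(M)$ iterations of $\Oh(M)$ steps each.
\end{proof}

\subsection{Progress of newTable}

\begin{proof}[Proof of Theorem~\ref{thm:progress}(b)]
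Let process $p$ be in the loop. Once $\nxt[\idx]\ne0$, this remains so,
and $p$ leaves at its next step 77. A success of $p$ at 78 leads to 84,
after which $\nxt[\idx]\ne0$. So it suffices to bound the failures of
$p$ at 78 during the interval $I$ in which it is in the loop with
$\nxt[\idx]=0$. Throughout $I$, by \V{Tb1}, \cur\ is a fixed slot $c$,
equal to the \idx\ of $p$, and there is no successor.

We claim that every other process begins at most two visits to slots
other than $c$ during $I$. A visit beginning at 60, 78 or 95 is prompted
by the preceding read at 59, 77 or 90, respectively. At most one visit
of the process is prompted by a read before $I$. Within $I$, line 59
reads $c$. Line 90 cannot find $\idx=\cur$, since by \V{Tb3} there would
be a successor. If line 77 reads $0$, then $\idx=c$, and an owner visit
that results cannot get past 84 without ending $I$. This proves the claim.

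Whenever $p$ is at 78 in $I$, its only visit and the only parked visit
are to $c$. Each other process visits at most two slots, namely its
\idx\ and one slot $i$. So at most $2P-1$ slots are visited, and by
\V{Sl1} some slot $j\ne c$ has $\prot[j]=0$. Within its next $2P$
attempts $p$ tries $j$. It succeeds unless another process has begun a
visit to $j$ in the meantime. By the claim, at most $2(P-1)$ disjoint
blocks of $2P$ consecutive attempts in $I$ can fail entirely.
\end{proof}

\subsection{Lock-freedom}

\begin{proof}[Proof of Theorem~\ref{thm:progress}(c)]
Let $J$ be an interval in which no call of \V{insert} or \V{assign}
returns. At most $P$ such calls overlap $J$. Each publishes at most one
table and succeeds at most once at 35b or 50b. So $J$ contains at most
$P$ publications and $P+1$ switches, and $(**)$ applies to every table.
In particular, $M$ can be taken finite even if $J$ is infinite.

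Consider the steps in $J$ of one call. The process uses at most $P+3$
tables during $J$. By \V{Tb3}, it calls \V{refresh} at most twice with
each of them. So it performs $\Oh(P)$ searches, $\Oh(P)$ calls of
\V{migrate} and \V{getAccess}, and at most one loop of \V{newTable}.

Every iteration of a search, except the last one, increments $n$ or
fails a compare-and-swap. By Lemma~\ref{lem:room} and $(**)$, a search
has $\Oh(M)$ iterations in $J$. Every unsuccessful round of
\V{getAccess} contains a switch, between 59 and the failing test, so
there are $\Oh(P)$ rounds in all. Together with (a) and (b), this gives
$\Oh(PM^2)$ steps.

Thus, from any moment on, either some call of \V{insert} or \V{assign}
returns, or every process that keeps taking steps completes its call.
\end{proof}

\subsection{The failure of wait-freedom}\label{sec:failure}

It is observed in \cite{GGH} that \V{getAccess} can starve. The same
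schedule starves \V{find}, for any $P\ge2$. Let process $q$ insert and
delete one value again and again. Each insertion fills a cell, so $q$
causes infinitely many switches, whatever sizes it chooses. Let process
$p$ call \V{find} while it uses a retired table. It reads \done\ and
enters \V{getAccess} through \V{refresh}. Now schedule exactly one switch
between each step 59 of $p$ and its next step 61. Every such test fails,
and \V{find} never returns. So lock-freedom in
Theorem~\ref{thm:progress}(c) cannot be improved to wait-freedom, even
for \V{find}.

\section{Conclusions}\label{sec:conclusions}

The correctness of the algorithm of Gao, Groote and Hesselink rests on a
few changes that cannot be undone. A slot that has ceased to be public
does not become public again while it is visited. A cell that blocks an
address keeps blocking it, and a tagged cell keeps its shadow. An
overloaded table stays overloaded. These facts yield memory safety,
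linearizability and progress, in that order, and no part of the argument
depends on a later one.

Unlike the safety proof of \cite{GGH}, the present proof has not been
checked mechanically. It concerns the same interleaving model, and says
nothing about weaker memory models or about the average-case
performance reported in that paper.

\begin{thebibliography}{99}

\bibitem{AOS26}
H.~Attiya, R.~Oshman, and N.~Schiller.
Space-efficient lock-free linear-probing hash table.
arXiv:2606.17315, 2026.

\bibitem{BCOP05}
R.~Bornat, C.~Calcagno, P.~O'Hearn, and M.~Parkinson.
Permission accounting in separation logic.
In {\em Proc.\ POPL}, 2005.

\bibitem{Cli07}
C.~Click.
A lock-free hash table.
Talk at JavaOne, 2007.

\bibitem{GGH}
H.~Gao, J.F.~Groote, and W.H.~Hesselink.
Lock-free dynamic hash tables with open addressing.
{\em Distributed Computing} 18:21--42, 2005. arXiv:cs/0303011.

\bibitem{GH07}
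H.~Gao and W.H.~Hesselink.
A general lock-free algorithm using compare-and-swap.
{\em Information and Computation} 205:225--241, 2007.

\bibitem{GRY13}
A.~Gotsman, N.~Rinetzky, and H.~Yang.
Verifying concurrent memory reclamation algorithms with grace.
In {\em Proc.\ ESOP}, 2013.

\bibitem{HW90}
M.P.~Herlihy and J.M.~Wing.
Linearizability: a correctness condition for concurrent objects.
{\em ACM Trans.\ Program.\ Lang.\ Syst.} 12:463--492, 1990.

\bibitem{MW19}
R.~Meyer and S.~Wolff.
Decoupling lock-free data structures from memory reclamation for static
analysis.
In {\em Proc.\ POPL}, 2019.

\bibitem{Mic04}
M.M.~Michael.
Hazard pointers: safe memory reclamation for lock-free objects.
{\em IEEE Trans.\ Parallel Distrib.\ Syst.} 15:491--504, 2004.

\bibitem{PH05}
C.~Purcell and T.~Harris.
Non-blocking hashtables with open addressing.
In {\em Proc.\ DISC}, 2005.

\bibitem{SS06}
O.~Shalev and N.~Shavit.
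Split-ordered lists: lock-free extensible hash tables.
{\em J.~ACM} 53:379--405, 2006.

\bibitem{SG88}
D.~Shasha and N.~Goodman.
Concurrent search structure algorithms.
{\em ACM Trans.\ Database Syst.} 13:53--90, 1988.

\end{thebibliography}

\end{document}
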